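# Submodular Function Minimization with a Single Weight Vector

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Iwata and Orlin that the maximal minimizer of an integer-valued submodular function can be found combinatorially in $O(n^6\mathrm{EO}\log nM)$ time, with neither scaling nor Gaussian elimination. Here $n$ is the number of elements, $M$ bounds the absolute values of the function, and EO is the cost of one evaluation. Our algorithm stores one weight per element and obtains a base by taking differences of the Lovász extension. It needs no list of orderings and no distance labels, and it runs in $O(n^5\mathrm{EO}\log n\log nM)$ time. A variant that does use a list of orderings and Gaussian elimination recovers the faster bound $O((n^4\mathrm{EO}+n^5)\log nM)$ of Iwata and Orlin.

## 1 Introduction

Consider a set function $f$ on the ground set $V=\{1,\dots,n\}$, where $n\ge2$. It is called *submodular* when
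$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$$
for all $X,Y\subseteq V$. We assume throughout that $f$ is submodular and takes integer values of absolute value at most $M$, where $M\ge1$. An oracle returns $f(X)$ in time $\mathrm{EO}\ge1$, and arithmetic operations have unit cost.

Grötschel, Lovász, and Schrijver [7] showed by the ellipsoid method that $f$ can be minimized in polynomial time. Following work of Cunningham [2], combinatorial polynomial algorithms were found by Schrijver [14] and by Iwata, Fleischer, and Fujishige [9], and were accelerated in [8, 13]. Later methods use geometric rescaling [3] or cutting planes; see Ene and Nguyen [6] for a recent and much faster algorithm of the latter kind.

Iwata and Orlin [10, Theorem 3.1] found the unique maximal minimizer in $O(n^6\mathrm{EO}\log nM)$ time without scaling, flows, or Gaussian elimination. Their algorithm maintains a growing convex combination of extreme bases, each with its own distance labeling. The proof checks three validity conditions on the labels, exploits gaps in them, and counts two kinds of pushes with two potential functions.

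Recently, Kamiyama [11] obtained an $O(n^5\mathrm{EO}+n^6)$ algorithm that stores no convex combination and is moreover strongly polynomial and fully combinatorial. It maintains a digraph of implications and works on the ideals of its strongly connected components. An inner routine finds each new arc by repeatedly re-sorting a linear extension according to priorities, and is analyzed through an invariant on their subset sums.

In this paper, we prove the theorem of Iwata and Orlin with an algorithm that uses none of these structures. Its state is a weight vector $w$, which determines a base $x_w$ by an explicit formula. Raising the weights of a set $S$ uniformly moves $x_w$ continuously, upward on $S$ and downward elsewhere, until $S$ is tight. The algorithm is a single loop. It takes for $S$ the elements below a wide gap in the entries of $x_w$, and either raises $S$ or deletes its complement. One potential function gives the bound $O(n^5\mathrm{EO}\log n\log nM)$, again without scaling, flows, or Gaussian elimination. The proof starts from the definition of submodularity and invokes no theorem about submodular functions. We also give a short proof of the faster weakly polynomial bound in [10, §4]. The strongly polynomial and fully combinatorial variants in [10] are not treated here.

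The shrinking ground set, the stopping rule, the choice of a gap, and the quadratic potential all come from [10]. Our Lemmas 3.1 and 3.2 adapt arguments given there and are proved in full. Raising prices on one side of a gap to reduce a Euclidean norm is also the method of Duan and Mehlhorn [4] and of Bei, Garg, and Hoefer [1] for market equilibria. Our contribution is the use of the map $w\mapsto x_w$, which takes the place of both the convex combination and the labels.

Section 2 introduces this map. Section 3 describes the algorithm and proves the main theorem, and Section 4 gives the faster variant.

## 2 Bases from weight vectors

This section associates a base with each nonnegative weight vector. Subtracting a constant, which at most doubles $M$, we assume $f(\emptyset)=0$.

We write $x(X)=\sum_{i\in X}x(i)$, and denote by $\chi_X$ the characteristic vector of $X$. For $i\notin P$, put $f(i\mid P)=f(P\cup\{i\})-f(P)$. By submodularity, this quantity does not increase when $P$ grows. For $W\subseteq V$, a *base on $W$* is a vector $x\in\mathbf R^W$ with $x(W)=f(W)$ and $x(X)\le f(X)$ for all $X\subseteq W$.

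The *Lovász extension* [12] is defined for $z\in\mathbf R_+^W$ by
$$F(z)=\int_0^\infty f(\{j\in W: z(j)>\theta\})\,d\theta .$$
If $v_1,\dots,v_m$ lists $W$ in any order of nonincreasing $z$, then each level set in the integral is an initial segment of the list. Hence
$$F(z)=\sum_{k=1}^m z(v_k)\,f(v_k\mid\{v_1,\dots,v_{k-1}\}).\tag{2.1}$$

Let $W_i=\{j\in W: j\le i\}$. For a weight vector $w\in\mathbf R_+^W$, define $x_w\in\mathbf R^W$ by
$$x_w(i)=F(w+\chi_{W_i})-F(w+\chi_{W_{i-1}}).\tag{2.2}$$
These differences telescope, so (2.1) gives
$$x_w(W)=F(w+\chi_W)-F(w)=f(W).\tag{2.3}$$
The level sets of the two vectors in (2.2) differ only when $w(i)\le\theta<w(i)+1$, and then only in the element $i$. Thus
$$x_w(i)=\int_0^1 f(i\mid P_w(i,t))\,dt,\qquad P_w(i,t)=\{j\in W: w(j)-w(i)+\chi_{W_{i-1}}(j)>t\}.\tag{2.4}$$
For $S\subseteq W$, we denote the restriction of $w$ to $S$ by $w|_S$. The vector $x_{w|_S}\in\mathbf R^S$ is defined by the same formulas with $S$ in place of $W$.

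**LEMMA 2.1.** *Let $w\in\mathbf R_+^W$ and $S\subseteq W$. Put $x^\alpha=x_{w+\alpha\chi_S}$ for $\alpha\ge0$, and $\bar\alpha=1+\|w\|_\infty$.*

*(a) As a function of $\alpha$, the entry $x^\alpha(i)$ is nondecreasing for $i\in S$ and nonincreasing for $i\in W\setminus S$.*

*(b) The restriction of $x^{\bar\alpha}$ to $S$ is $x_{w|_S}$, and $x^{\bar\alpha}(S)=f(S)$.*

*(c) The vector $x_w$ is a base on $W$.*

*Proof.* As $\alpha$ increases, the set $P_{w+\alpha\chi_S}(i,t)$ can only shrink if $i\in S$, and can only grow if $i\notin S$. So (a) follows from (2.4) and submodularity. For $\alpha=\bar\alpha$ and $i\in S$, this set has no element outside $S$, and it therefore equals $P_{w|_S}(i,t)$. Together with (2.3) applied to $S$, this gives (b). Finally, (a) and (b) show that $x_w(S)\le x^{\bar\alpha}(S)=f(S)$ for every $S\subseteq W$, which with (2.3) proves (c). ∎

The next lemma lets us increase $x_w(S)$ by a prescribed amount.

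**LEMMA 2.2.** *The base $x_w$ can be computed in $O(n^2\mathrm{EO})$ time. Given $S\subseteq W$ and $0<\delta<f(S)-x_w(S)$, a number $\alpha\in[0,\bar\alpha]$ with $x^\alpha(S)=x_w(S)+\delta$ can be found in $O(n^2\mathrm{EO}\log n)$ time.*

*Proof.* We evaluate (2.1) at the vectors $w+\chi_{W_\ell}$ for $\ell=0,\dots,n$. Successive vectors differ in at most one entry, so after the first one each can be sorted in $O(n)$ time. This proves the first claim.

Let $h(\alpha)=x^\alpha(S)$. Let $A$ consist of $0$, $\bar\alpha$, and all numbers between them of the form $w(j)-w(i)+k$ with $i,j\in W$ and $k\in\{-1,0,1\}$. On $[0,\bar\alpha]$, two entries of $w+\alpha\chi_S+\chi_{W_\ell}$ can cross only when $\alpha\in A$. By (2.1) and (2.2), the function $h$ is therefore affine on the closed interval between any two consecutive members of $A$.

By Lemma 2.1(b), we have $h(0)<h(0)+\delta<h(\bar\alpha)$. Sort the $O(n^2)$ members of $A$. With $O(\log n)$ evaluations of $h$, binary search finds consecutive members $a<b$ such that $h(a)<h(0)+\delta\le h(b)$. Linear interpolation on $[a,b]$ yields $\alpha$. ∎

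## 3 A simple weakly polynomial algorithm

This section turns the construction above into a minimization algorithm. The algorithm maintains a set $W$ containing every minimizer of $f$, and a weight vector $w\in\mathbf R_+^W$. Elements are deleted from $W$ by the following test.

**LEMMA 3.1.** *Let $x$ be a base on $W$, let $S\subseteq W$, and put $\sigma=f(S)-x(S)$. If $x(i)>\sigma$ for all $i\in W\setminus S$, then every minimizer of $f$ contained in $W$ is contained in $S$.*

*Proof.* Note that $\sigma\ge0$. If $X\subseteq W$ and $X\not\subseteq S$, then
$$f(X)-f(X\cap S)\ \ge\ f(X\cup S)-f(S)\ \ge\ x(X\setminus S)-\sigma\ >\ 0,$$
so $X$ is not a minimizer. ∎

To choose $S$, suppose that the largest entry $\eta$ of $x=x_w$ is positive, and put $\delta=\eta/(4n)$. At most $n-1$ entries of $x$ lie in $(0,\eta)$, so one of the $n$ open intervals $(4(k-1)\delta,4k\delta)$, $k=1,\dots,n$, contains no entry. Let $\mu$ be its midpoint, and let $S=\{i\in W:x(i)<\mu\}$. Then $S\ne W$, and
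$$\mu\ge2\delta,\qquad x(i)\le\mu-2\delta\ \ (i\in S),\qquad x(i)\ge\mu+2\delta\ \ (i\in W\setminus S).\tag{3.1}$$

Here is the complete algorithm. A maximum over the empty set is read as $-\infty$.

**Algorithm Raise**

**Step 0:** Start with $W:=V$ and $w:=0$.

**Step 1:** Put $x:=x_w$ and $\eta:=\max_{i\in W}x(i)$. Stop with output $W$ if $\eta<1/n$.

**Step 2:** Put $\delta:=\eta/(4n)$, and choose $\mu$ and $S$ as above.

**Step 3:** Perform one of the following operations, and go back to Step 1.

- *Delete.* If $f(S)-x(S)\le\delta$, put $W:=S$ and $w:=w|_S$.
- *Raise.* Otherwise, put $w:=w+\alpha\chi_S$, with $\alpha$ chosen by Lemma 2.2 so that $x_w(S)$ increases by exactly $\delta$.

By (3.1), the entries of $x$ outside $S$ exceed $\delta$. Lemma 3.1 therefore shows that $W$ always contains every minimizer. At termination, a minimizer $X$ satisfies
$$f(W)-f(X)\le x(W)-x(X)=x(W\setminus X)<1 .$$
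Since $f$ is integer-valued, $W$ is itself a minimizer, and hence it is the unique maximal one.

To count the iterations, write $s^+=\max\{s,0\}$ and consider the potential
$$\Phi(x)=\sum_{i\in W}\bigl(x(i)^+\bigr)^2 .$$
A *transfer of $\tau$ into $S$* adds nonnegative amounts with total $\tau$ to the entries in $S$, and subtracts nonnegative amounts with total $\tau$ from the entries in $W\setminus S$.

**LEMMA 3.2.** *If (3.1) holds, then a transfer of $\tau\le\delta$ into $S$ decreases $\Phi(x)$ by at least $4\delta\tau$.*

*Proof.* No entry moves by more than $\delta$. So the entries in $S$ stay at most $\mu-\delta$, which is positive, and the others stay at least $\mu+\delta$. The derivative of $(s^+)^2$ is $2s^+$. Hence the terms in $S$ gain at most $2(\mu-\delta)\tau$ in total, while the other terms lose at least $2(\mu+\delta)\tau$. ∎

By Lemma 2.1, a deletion changes $x$ by a transfer of $f(S)-x(S)\le\delta$ into $S$, followed by the removal of the entries outside $S$. So it does not increase $\Phi$. There are at most $n$ deletions, because $S\neq W$.

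A raise is a transfer of $\delta$ into $S$. As $\Phi(x)\le n\eta^2$, it decreases $\Phi$ by at least
$$4\delta^2=\frac{\eta^2}{4n^2}\ge\frac{\Phi(x)}{4n^3}.$$
Initially $x(i)=f(i\mid\{1,\dots,i-1\})\le2M$, so $\Phi\le4nM^2$. Whenever Step 2 is reached, $\Phi\ge\eta^2\ge1/n^2$. The number of raises is thus $O(n^3\log nM)$. By Lemma 2.2, an iteration takes $O(n^2\mathrm{EO}\log n)$ time. We have proved the main theorem.

**THEOREM 3.1.** *For an integer-valued submodular function $f$, Algorithm* Raise *outputs the unique maximal minimizer in $O(n^5\mathrm{EO}\log n\log nM)$ time, and in particular in $O(n^6\mathrm{EO}\log nM)$ time.*

Two remarks, neither needed for the theorem, close this section. First, all numbers in the algorithm have polynomial length. By (2.1), the slopes of $h$ in Lemma 2.2 are integers of size $O(n^2M)$. A raise therefore multiplies a common denominator of the weights by an integer of size $O(n^3M)$, and it at most doubles $1+\|w\|_\infty$.

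Second, definition (2.2) was suggested by the distance labels of [10, 13]. For $t\in[0,1)$, order $W$ by decreasing integer label $\lceil w(i)-t\rceil$, breaking ties by increasing index. The identity $F(z)=\int_0^1F(\lceil z-t\chi_W\rceil)\,dt$ and (2.4) show that $x_w$ is the average over $t$ of the greedy bases of these orderings, whose definition is recalled in Section 4. At most $n+1$ orderings occur. This explains why no Gaussian elimination is needed to keep the representation short.

## 4 A faster variant

This section shows that, if Gaussian elimination is allowed, a transfer of $\delta$ needs only $O(n)$ oracle calls. The bound of [10, §4] then follows from Lemmas 3.1 and 3.2, without the labels and waves used there.

For a linear ordering $L$ of $W$, the *greedy base* [5] is given by $y_L(i)=f(i\mid P)$, where $P$ is the set of elements before $i$ in $L$. It is a base on $W$ by Lemma 2.1(c), since it equals $x_w$ for $w=0$ when the elements are numbered according to $L$. In place of $w$, we now store a convex combination $x=\sum_{L\in\Lambda}\lambda_Ly_L$, where $\Lambda$ is a list of at most $2n$ orderings.

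Given $S\subseteq W$, let $L^S$ be obtained from $L$ by moving $S$ to the front, preserving the orders within $S$ and within $W\setminus S$. Reorderings of this kind are used in [8, 10]. The elements of $S$ can only lose predecessors, the others can only gain them, and $y_{L^S}(S)=f(S)$. Thus passing from $y_L$ to $y_{L^S}$ is a transfer of $\sigma_L=f(S)-y_L(S)$ into $S$. Moreover,
$$\sigma:=f(S)-x(S)=\sum_{L\in\Lambda}\lambda_L\sigma_L .\tag{4.1}$$

A list of $2n+1$ orderings can be shortened without changing $x$ by the usual Carathéodory reduction, as in [2]. By Gaussian elimination, compute a basis of the space of vectors $\nu$ with $\sum_L\nu_Ly_L=0$ and $\sum_L\nu_L=0$. Take a basis vector $\nu$, and subtract from $\lambda$ the largest multiple of $\nu$ that keeps $\lambda\ge0$. Now $\lambda_K=0$ for some $K$ with $\nu_K>0$. Use $\nu$ to clear coordinate $K$ in the other basis vectors, discard $\nu$ and $K$, and repeat. This takes $O(n^3)$ time in all. The surviving bases are affinely independent and lie in the hyperplane $y(W)=f(W)$, so there are at most $n$ of them.

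**Algorithm Reorder**

**Step 0:** Start with $W:=V$ and a list $\Lambda$ consisting of one ordering, with coefficient $1$.

**Step 1:** Put $x:=\sum_L\lambda_Ly_L$ and $\eta:=\max_{i\in W}x(i)$. Stop with output $W$ if $\eta<1/n$.

**Step 2:** Put $\delta:=\eta/(8n)$. Cut $(\eta/2,\eta)$ into $n$ open intervals of length $4\delta$, and let $\mu$ be the midpoint of one that contains no entry of $x$. Put $S:=\{i\in W:x(i)<\mu\}$ and $\sigma:=f(S)-x(S)$.

**Step 3:** Perform one of the following operations, and go back to Step 1.

- *Delete.* If $\sigma\le\eta/4$, put $W:=S$ and restrict every ordering in $\Lambda$ to $S$.
- *Shift.* Otherwise, choose $L\in\Lambda$ maximizing $\lambda_L\sigma_L$. Decrease $\lambda_L$ by $\delta/\sigma_L$, and append $L^S$ to $\Lambda$ with coefficient $\delta/\sigma_L$. If $|\Lambda|>2n$, apply the reduction.

As before, (3.1) holds and $S$ omits an element with entry $\eta$. In a deletion, the entries outside $S$ exceed $\eta/2>\sigma$, so Lemma 3.1 applies. The output is therefore the maximal minimizer, by the argument of Section 3.

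After a deletion, the new base is the restriction of $\sum_L\lambda_Ly_{L^S}$ to $S$. No entry in $S$ has decreased, and their total increase is $\sigma\le\eta/4$. They thus remain at most $5\eta/4$, and their terms in $\Phi$ gain at most $2(5\eta/4)(\eta/4)<\eta^2$. Since a term $\eta^2$ is removed, $\Phi$ decreases.

In a shift, (4.1) gives $\lambda_L\sigma_L\ge\sigma/(2n)>\delta$, so the coefficients remain nonnegative. The change in $x$ is a transfer of $\delta$ into $S$. By Lemma 3.2, it decreases $\Phi$ by at least $4\delta^2\ge\Phi(x)/(16n^3)$. Hence there are $O(n^3\log nM)$ shifts.

A shift computes one new greedy base and takes $O(n\mathrm{EO}+n^2)$ time. The reduction is called at most once in every $n$ shifts, so it adds $O(n^2)$ amortized time to each. Each of the at most $n$ deletions takes $O(n^2\mathrm{EO})$ time. Summing these costs gives the following theorem.

**THEOREM 4.1.** *For an integer-valued submodular function $f$, Algorithm* Reorder *outputs the unique maximal minimizer in $O((n^4\mathrm{EO}+n^5)\log nM)$ time.*
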